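\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pp}{\mathrm{P}}
\newcommand{\W}{\mathbb{W}}

\begin{document}

\title{A Short Proof of the Limit Theorem for\\ Isotonic M-Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of \'Alvarez and Yohai on the asymptotic
distribution of isotonic M-estimators. The scores of the whole sample,
evaluated at one nonrandom level, are embedded in a Brownian motion. After a
single application of Doob's inequality, the rest of the argument is carried
out on a fixed Brownian path. The proof needs weaker assumptions than the
original one and applies directly to the Huber and $L_1$ estimators. We also
correct the normalizing constant of the theorem.
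\end{abstract}

\section{Introduction}

Consider the regression model
\begin{equation}
x_j=\mu(t_j)+u_j,\qquad 1\le j\le n, \label{model}
\end{equation}
with design points $t_1\le\dots\le t_n$, a non-decreasing trend $\mu$, and
errors which, given the design, are i.i.d.\ with distribution $G$. To reduce
the effect of outliers on the least squares fit, \'Alvarez and Yohai (2012)
estimate $\mu$ by a non-decreasing function $f$ that minimizes
\[
\sum_{j=1}^n\rho\left(\frac{x_j-f(t_j)}{\sigma_0}\right),
\]
where $\sigma_0>0$ is a scale. Their condition on the loss is the following.

\begin{description}
\item[A1] The function $\rho$ is even, twice continuously differentiable and
strictly increasing on $[0,\infty)$, with $\rho(0)=0$. Its derivative $\psi$
is bounded and non-decreasing.
\end{description}

Their main result, Theorem 1 of that paper, concerns the error at an interior
point $t_0$. Multiplied by $n^{1/3}$, it converges in law to a multiple of the
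slope at zero of the greatest convex minorant of $\W(s)+s^2$, where $\W$ is a
standard two-sided Brownian motion. This limit had been obtained for least
squares by Brunk (1970) and Wright (1981), and for the $L_1$ loss by Wang and
Huang (2002).

Such results are usually proved in one of two ways. The first goes back to
Prakasa Rao (1969) and is the one taken by \'Alvarez and Yohai. They show that
the estimator agrees with a localized version with high probability, expand
the location M-estimators of all the local windows, and apply a functional
central limit theorem. The second, the shortest we know, uses the switch
relation of Groeneboom (1985) to pass to the location of the minimum of a
cumulative sum, and then the argmax theorem of Kim and Pollard (1990). See
Banerjee (2007) for likelihood models and Durot and Lopuha\"a (2018) for a
survey. This route still requires a functional limit theorem near $t_0$, a
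separate tail bound for the minimizer, usually summed over dyadic shells, and
uniqueness of the limiting minimizer. The division into a local and a global
problem is explicit in Leurgans (1982).

We keep the switch relation and settle both problems with one estimate. On the
natural scale a score has size $n^{-1/3}$, so the time that Skorokhod's
embedding spends on it has variance $O(n^{-4/3})$. Added over \emph{all} $n$
observations, these variances still tend to zero. Hence the random clock of
the embedding is uniformly close to its mean over the entire sample. The local
problem then reduces to the continuity of $\W$, and the global one to
$\W(s)=o(|s|)$. We need no localized estimator, expansion of $\psi$,
preliminary consistency, weak convergence of processes, or uniqueness of a
minimizer.

The ingredients are known. The switch relation for general scores is
essentially Proposition 3.3 of Jordan, M\"uhlemann and Ziegel (2019). Reading
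limit laws off an embedded walk is the classical method of Skorokhod and
Strassen (see Billingsley, 1995, Section 37). Closest in spirit are Durot
(2007) and Han and Kato (2022), who combine the deeper couplings of
Koml\'os--Major--Tusn\'ady type with tail bounds and localization to obtain
finer results on Brunk's and related estimators. Our contribution is the
observation that, for the limit law, the elementary embedding of the scores
makes those additional steps unnecessary.

Two points in the original statement, which we quote from the arXiv version,
need repair. The design density belongs in the denominator of the normalizing
constant, not in the numerator. Also, the original proof uses
$\sup\psi'<\infty$, which does not follow from A1. Remarks \ref{rem:const} and
\ref{rem:bdd} show that the statement is false if either point is left as it
stands.

Section \ref{sec:est} defines the estimator and states the switch relation.
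Section \ref{sec:ad} states the limit theorem. All the proofs are in Section
\ref{sec:app}.

\section{Isotonic M-Estimators}\label{sec:est}

In this section we only require that $\rho(x)=\int_0^x\psi$, where $\psi$ is
non-decreasing and takes both signs. For a window $[p,q]$ containing at least
one design point, let $\hat\mu_n(p,q)$ minimize the convex function
\begin{equation}
a\mapsto\sum_{p\le t_j\le q}\rho\left(\frac{x_j-a}{\sigma_0}\right).
\label{window}
\end{equation}
If there are several minimizers, any measurable rule based on the observations
in the window may be used to pick one. As in the theorem of \'Alvarez and
Yohai, the estimator at $t_0$ is given by the formula of Robertson and Waltman
(1968),
\begin{equation}
\hat\mu_n(t_0)=\max_{p\le t_0}\,\min_{q\ge t_0}\hat\mu_n(p,q),
\label{minmax}
\end{equation}
where empty windows are omitted. Ties in the design are allowed.

Define the cumulative score at level $a$ by
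\[
S_n(t,a)=\sum_{t_j\le t}\psi\left(\frac{x_j-a}{\sigma_0}\right),\qquad
t\in\mathbb{R}.
\]
This is a right-continuous step function of $t$ with finitely many values. We
use the switch relation in the following form.

\begin{lemma}\label{lem:switch}
If every minimizer of $S_n(\cdot,a)$ is larger than $t_0$, then
$\hat\mu_n(t_0)\le a$. If every minimizer is smaller than $t_0$, then
$\hat\mu_n(t_0)\ge a$.
\end{lemma}

\section{Asymptotic Distribution}\label{sec:ad}

The design and the errors in (\ref{model}) may change with $n$, and the design
may be random. We regard $\mu$ as a non-decreasing function on $\mathbb{R}$,
extended by constants if necessary. Let $H_n$ be the empirical distribution
function of the design, and suppose that
\begin{equation}
\sup_t|H_n(t)-H(t)|=o_P(n^{-1/3}) \label{design}
\end{equation}
for a continuous distribution function $H$ on $[0,1]$. Fix $t_0\in(0,1)$. The
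other assumptions of \'Alvarez and Yohai are these.

\begin{description}
\item[A2] $H$ is of class $C^1$ near $t_0$, and $H'(t_0)>0$.
\item[A3] $\mu$ is of class $C^2$ near $t_0$, and $\mu'(t_0)>0$.
\item[A4] $G$ has an even, continuous density $g$, and $g(0)>0$.
\end{description}

We shall use less. For $u$ with distribution $G$, put
\[
m(d)=\E\,\psi\left(\frac{u+d}{\sigma_0}\right),\qquad
\tau^2=\E\,\psi^2\left(\frac{u}{\sigma_0}\right).
\]

\begin{description}
\item[B1] $H$ and $\mu$ have finite positive derivatives at $t_0$.
\item[B2] $\psi$ is bounded and non-decreasing, $\tau>0$, $m(0)=0$, and $m$
has a finite positive derivative $\lambda$ at zero.
\end{description}

The next lemma provides the one estimate in the proof. Given numbers
$w_1\le\dots\le w_n$, let
\[
e_j(s)=1(w_j\le s)-1(w_j\le0).
\]
Thus $\sum_je_j(s)\xi_j$ is the cumulative sum of the $\xi_j$, shifted so as
to vanish at $s=0$.

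\begin{lemma}\label{lem:embed}
Let $\xi_1,\dots,\xi_n$ be independent and bounded, with mean zero. On the
probability space of $\W$ there is a process $T$ such that $\W(T(\cdot))$ has
the same law as $\sum_je_j(\cdot)\xi_j$ and
\[
\E\sup_{s\in\mathbb{R}}\Big|T(s)-\sum_je_j(s)\E\xi_j^2\Big|^2
\le16\sum_j\E\xi_j^4 .
\]
\end{lemma}

The limit variable satisfies its own, well known, switch relation.

\begin{lemma}\label{lem:slope}
Almost surely, the greatest convex minorant of $\W(s)+s^2$ has a derivative
$\zeta$ at zero. Every minimizer of $\W(s)+s^2-zs$ is then positive if
$\zeta<z$, and negative if $\zeta>z$.
\end{lemma}

\begin{theorem}\label{thm:main}
Under B1, B2 and (\ref{design}), the estimator (\ref{minmax}) satisfies
\[
\kappa^{-1}n^{1/3}\big(\hat\mu_n(t_0)-\mu(t_0)\big)\Rightarrow\zeta,
\qquad\text{where}\quad
\kappa=\left[\frac{\mu'(t_0)\,\tau^2}{2H'(t_0)\,\lambda^2}\right]^{1/3}.
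\]
\end{theorem}

The theorem of \'Alvarez and Yohai, with the two repairs mentioned above, is a
special case.

\begin{corollary}\label{cor:AY}
Suppose that A1--A4 and (\ref{design}) hold, and that at least one of $\psi'$
and $g$ is bounded. Then
\begin{equation}
\left[\frac{\mu'(t_0)}{2H'(t_0)}\,\sigma_0^2\,
\frac{\E\psi^2(u/\sigma_0)}{[\E\psi'(u/\sigma_0)]^2}\right]^{-1/3}
n^{1/3}\big(\hat\mu_n(t_0)-\mu(t_0)\big)\Rightarrow\zeta. \label{AY}
\end{equation}
\end{corollary}

\begin{remark}\label{rem:const}
The original statement has the product $\mu'(t_0)H'(t_0)$ where (\ref{AY}) has
the ratio. They agree for a uniform design, but the product cannot be right in
general. A smooth increasing change of the variable $t$ leaves the estimator
unchanged, while it multiplies $\mu'(t_0)$ and $H'(t_0)$ by the same arbitrary
positive factor. The ratio is also what Wright (1981) finds for least squares.
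\end{remark}

\begin{remark}\label{rem:bdd}
\'Alvarez and Yohai use a bound on $\psi'$ to prove their Lemma 1, and a bound
on $\psi''$ to prove their Theorem 1. Corollary \ref{cor:AY} therefore covers
every case that their argument addresses. If $\psi'$ and $g$ are both
unbounded, (\ref{AY}) can fail under A1--A4. An example is given in Section
\ref{sec:example}.
\end{remark}

\begin{remark}
Nonsmooth losses need no approximation argument. Under A4, condition B2 holds
for Huber's score $\psi(x)=\mathrm{sign}(x)\min(|x|,k)$ with
$\lambda=\Pp(|u|\le k\sigma_0)/\sigma_0$. It holds for the $L_1$ score
$\psi(x)=\mathrm{sign}(x)$ with $\tau=1$ and $\lambda=2g(0)$.
\end{remark}

\section{Appendix}\label{sec:app}

\subsection{Proof of Lemma \ref{lem:switch}}

Write $S=S_n(\cdot,a)$. The function (\ref{window}) has the subgradient
$[S(p-)-S(q)]/\sigma_0$ at $a$. Hence $S(q)<S(p-)$ implies
$\hat\mu_n(p,q)\le a$, and $S(q)>S(p-)$ implies $\hat\mu_n(p,q)\ge a$. In
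either case the window is not empty.

Under the first hypothesis, let $q>t_0$ be a minimizer of $S$. For every
$p\le t_0$, the value $S(p-)$ is taken to the left of $t_0$, so it exceeds
$S(q)$. Thus $\hat\mu_n(t_0)\le a$ by (\ref{minmax}). Under the second
hypothesis, let $p\le t_0$ be the supremum of the minimizers. Then
$S(p-)=\min S<S(q)$ for every $q\ge t_0$, and $\hat\mu_n(t_0)\ge a$.
\hfill$\square$

\subsection{Proof of Lemma \ref{lem:embed}}

We use Skorokhod's theorem (Billingsley, 1995, Theorem 37.6): if $\xi$ is
bounded with mean zero, a standard Brownian motion has a stopping time
$\theta$ at which its value has the law of $\xi$, with $\E\theta=\E\xi^2$ and
$\E\theta^2\le4\E\xi^4$.

Embed the $\xi_j$ with $w_j>0$ one after another in $(\W(t))_{t\ge0}$, in
increasing order of $j$. Embed the $-\xi_j$ with $w_j\le0$ in
$(\W(-t))_{t\ge0}$, in decreasing order of $j$. Let $\theta_j$ be the time
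spent on index $j$, and put $T(s)=\sum_je_j(s)\theta_j$. By the strong Markov
property the $\theta_j$ are independent and $\W(T(\cdot))$ has the required
law. Doob's $L^2$ inequality, applied on each side of zero, gives
\[
\E\sup_s|T(s)-\E T(s)|^2\le4\sum_j\mathrm{var}(\theta_j)
\le16\sum_j\E\xi_j^4. \tag*{$\square$}
\]

\subsection{Proof of Lemma \ref{lem:slope}}

The path $\W(s)+s^2$ is bounded below, so its greatest convex minorant
$\Gamma$ is finite. We use a stationarity property familiar from Groeneboom
(1989). For fixed $t$, the process $s\mapsto\W(t+s)+(t+s)^2$ is a copy of
$\W(s)+s^2$ plus a random affine function. So the probability that $\Gamma$
has a corner at $t$ does not depend on $t$. A convex function has at most
countably many corners, so by Fubini's theorem this probability is zero.

If $s^*$ minimizes $\W(s)+s^2-zs$, a line of slope $z$ lies below $\W(s)+s^2$
and touches it at $s^*$. Then $z$ is a subgradient of $\Gamma$ at $s^*$. By
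convexity, $s^*\le0$ implies $z\le\zeta$, and $s^*\ge0$ implies $z\ge\zeta$.
\hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}}

After replacing $\psi$ by $\psi(\cdot/\sigma_0)/\tau$, we may take
$\sigma_0=\tau=1$. This changes neither the estimator nor $\kappa$. Let
$K=\sup|\psi|$ and $v(d)=\mathrm{var}\,\psi(u+d)\le K^2$. As $d\to0$,
monotonicity gives $\E|\psi(u+d)-\psi(u)|=|m(d)|\to0$, and since $\psi$ is
bounded, $v(d)\to1$. Put
\[
\varepsilon_n=\kappa n^{-1/3},\qquad
\delta_n=\frac{2\varepsilon_n}{\mu'(t_0)},\qquad k_n=nH'(t_0)\delta_n .
\]
By the definition of $\kappa$, we have $\lambda\varepsilon_nk_n^{1/2}=1$.

Let $\zeta_n=(\hat\mu_n(t_0)-\mu(t_0))/\varepsilon_n$. It suffices to show
that every subsequence has a further subsequence along which
$\zeta_n\Rightarrow\zeta$. We may therefore restrict $n$ to a sequence along
which $\sum n^{-1/3}<\infty$ and $n^{1/3}\sup|H_n-H|\to0$ almost surely. By
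conditioning on the design and using dominated convergence, we may also take
the design to be nonrandom.

\medskip\noindent\emph{The embedding.}
Fix $z\in\mathbb{R}$ and set
\[
a_n=\mu(t_0)+z\varepsilon_n,\qquad w_j=\frac{t_j-t_0}{\delta_n},\qquad
d_n(s)=\mu(t_0+s\delta_n)-a_n .
\]
Consider the rescaled cumulative score
\begin{align*}
Z_n(s)&=k_n^{-1/2}\big[S_n(t_0+s\delta_n,a_n)-S_n(t_0,a_n)\big]\\
&=k_n^{-1/2}\sum_je_j(s)\,\psi\big(u_j+d_n(w_j)\big).
\end{align*}
By Lemma \ref{lem:switch}, $\zeta_n\le z$ if all the minimizers of $Z_n$ are
positive, and $\zeta_n\ge z$ if they are all negative. Define the
non-decreasing functions
\[
N_n(s)=k_n^{-1}\sum_je_j(s)
=\frac{H_n(t_0+s\delta_n)-H_n(t_0)}{H'(t_0)\delta_n},\qquad
b_n(s)=k_n^{1/2}m(d_n(s)),
\]
and put
\[
D_n(s)=\E Z_n(s)=\int_0^sb_n\,dN_n,\qquad V_n(s)=\int_0^sv(d_n)\,dN_n .
\]
Here $\int_0^s$ means $\int_{(0,s]}$ if $s\ge0$ and $-\int_{(s,0]}$ if $s<0$.

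Apply Lemma \ref{lem:embed}, with the same $\W$ for every $n$, to
\[
\xi_j=k_n^{-1/2}\big[\psi(u_j+d_n(w_j))-m(d_n(w_j))\big].
\]
It shows that $Z_n$ has the same law as
\[
Z_n^*(s)=\W(T_n(s))+D_n(s),
\]
where
\[
\E\sup_s|T_n(s)-V_n(s)|^2\le16(2K)^4\,n\,k_n^{-2}=O(n^{-1/3}).
\]
These bounds are summable along our sequence. Hence, almost surely,
\begin{equation}
\sup_{s\in\mathbb{R}}|T_n(s)-V_n(s)|\to0. \label{clock}
\end{equation}
Now fix an outcome for which (\ref{clock}) holds, $\zeta$ exists, $\W$ is
continuous, and $\W(t)=o(|t|)$ as $|t|\to\infty$. Almost every outcome has
these properties. The constants below may depend on the outcome and on $z$,
but not on $n$ or $s$.

\medskip\noindent\emph{Convergence on bounded sets.}
All limits in this paragraph are uniform for $s$ in bounded sets. By B1 and
(\ref{design}), $N_n(s)\to s$ and $d_n(s)/\varepsilon_n\to2s-z$. It follows
that $v(d_n(s))\to1$ and, since $\lambda\varepsilon_nk_n^{1/2}=1$, that
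$b_n(s)\to2s-z$. Thus $V_n(s)\to s$. Replacing $b_n$ by its limit and
integrating by parts gives
\[
D_n(s)=(2s-z)N_n(s)-2\int_0^sN_n(r)\,dr+o(1)\to s^2-zs .
\]
By (\ref{clock}) and the continuity of $\W$,
\begin{equation}
Z_n^*(s)\to\W(s)+s^2-zs. \label{local}
\end{equation}

\medskip\noindent\emph{The minimizers stay bounded.}
Let $n$ be large. By (\ref{clock}), $|T_n|\le K^2|N_n|+1$ on $\mathbb{R}$.
Since $|\W(t)|\le K^{-2}|t|+C_0$ for all $t$, we get
$|\W(T_n)|\le|N_n|+C_1$.

Let $M=|z|+2$. Then $b_n(M)\ge2$ and $b_n(-M)\le-2$. As $b_n$ is monotone,
$D_n-2|N_n|$ is non-decreasing on $[M,\infty)$ and non-increasing on
$(-\infty,-M]$. On $[-M,M]$ it is bounded uniformly in $n$. Therefore
$D_n\ge2|N_n|-C_2$ on $\mathbb{R}$, and for some $C>0$,
\[
Z_n^*(s)\ge|N_n(s)|-C\qquad\text{for all }s\in\mathbb{R}.
\]
Since $N_n$ is monotone and $N_n(\pm2C)\to\pm2C$, the right side is positive
for all $|s|\ge2C$ once $n$ is large. But $Z_n^*(0)=0$, so all the minimizers
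of $Z_n^*$ then lie in $[-2C,2C]$.

\medskip\noindent\emph{Conclusion.}
Suppose that $\zeta<z$. If infinitely many $Z_n^*$ had a minimizer $s_n\le0$,
these points would have a limit point $s^*\le0$. By (\ref{local}), $s^*$ would
minimize $\W(s)+s^2-zs$, contrary to Lemma \ref{lem:slope}. So for large $n$
all the minimizers of $Z_n^*$ are positive. In the same way they are
eventually all negative if $\zeta>z$. Since $Z_n^*$ and $Z_n$ have the same
law, Fatou's lemma gives
\[
\liminf\Pp(\zeta_n\le z)\ge\Pp(\zeta<z),\qquad
\liminf\Pp(\zeta_n\ge z)\ge\Pp(\zeta>z)
\]
for every $z$. Applying the second inequality at $z'>z$ and letting
$z'\downarrow z$, we obtain $\limsup\Pp(\zeta_n\le z)\le\Pp(\zeta\le z)$.
Together with the first inequality, this proves $\zeta_n\Rightarrow\zeta$.
\hfill$\square$

\subsection{Proof of Corollary \ref{cor:AY}}\label{sec:cor}

A2 and A3 imply B1. We check B2 and compute $\lambda$. Since $\psi$ is odd and
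$g$ is even, $m(0)=0$. For $x>0$ we have $x\psi(x)\ge\rho(x)>0$. Hence
$\tau>0$, and $\psi'$ has a positive integral over every neighborhood of zero.
Write $\phi(x)=\psi(x/\sigma_0)$. By Tonelli's theorem,
$m(d)=\int_0^d\ell(y)\,dy$, where
\[
\ell(y)=\int\phi'(x+y)g(x)\,dx=\int\phi'(x)g(x-y)\,dx .
\]
The functions $\phi'$ and $g$ are continuous and integrable, and one of them
is bounded. Dominated convergence, applied to one of the two integrals, shows
that $\ell$ is finite and continuous. Thus
$\lambda=\ell(0)=\sigma_0^{-1}\E\psi'(u/\sigma_0)$, which is positive because
$g>0$ near zero. Theorem \ref{thm:main} now gives (\ref{AY}).
\hfill$\square$

\subsection{The Example in Remark \ref{rem:bdd}}\label{sec:example}

This example plays no part in the proofs above. Let $\sigma_0=1$ and let
$\varphi$ be the standard normal density. Let $A$ and $B$ be even, continuous,
nonnegative functions which on $[0,\infty)$ consist of one bump of area
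$i^{-2}$ for each integer $i\ge2$. The $i$th bump of $A$ is supported on
$[i+i^{-3},\,i+i^{-3}+i^{-4}]$, and that of $B$ on $[i-i^{-4},\,i]$. Take
$\psi(x)=\int_0^x(\varphi+A)$ and $g=c(\varphi+B)$, where $c$ makes $g$ a
density. Then A1 and A4 hold, and for $0<d<1/2$,
\[
m(d)=c\iint_{0<x-y\le d}(\varphi+A)(x)\,(\varphi+B)(y)\,dx\,dy .
\]
Since $AB=0$, the argument of Section \ref{sec:cor} shows that the three terms
containing $\varphi$ add up to $d\,\E\psi'(u)+o(d)$. In the fourth term only
bumps on $[0,\infty)$ with the same index contribute, so this term lies
between
\[
c\sum_{i^{-3}+2i^{-4}\le d}i^{-4}\qquad\text{and}\qquad
c\sum_{i^{-3}\le d}i^{-4}.
\]
Both bounds are $cd/3+o(d)$. As $m$ is odd, B2 holds with
$\lambda=\E\psi'(u)+c/3$. By Theorem \ref{thm:main}, the left side of
(\ref{AY}) converges in law to $[\E\psi'(u)/\lambda]^{2/3}\zeta$. The factor
is less than one and $\zeta$, which is distributed as twice a Chernoff
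variable, is not degenerate. Hence (\ref{AY}) fails.

\section*{References}
\begingroup
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

\'Alvarez, E.E. and Yohai, V.J. (2012). M-estimators for isotonic regression.
\emph{J. Statist. Plann. Inference}, \textbf{142}, 2351--2368.
arXiv:1105.5065.

Banerjee, M. (2007). Likelihood based inference for monotone response models.
\emph{Ann. Statist.}, \textbf{35}, 931--956.

Billingsley, P. (1995). \emph{Probability and Measure}, 3rd ed. Wiley, New
York.

Brunk, H.D. (1970). Estimation of isotonic regression. In \emph{Nonparametric
Techniques in Statistical Inference}, 177--195. Cambridge Univ. Press.

Durot, C. (2007). On the $\mathbb{L}_p$-error of monotonicity constrained
estimators. \emph{Ann. Statist.}, \textbf{35}, 1080--1104.

Durot, C. and Lopuha\"a, H.P. (2018). Limit theory in monotone function
estimation. \emph{Statist. Sci.}, \textbf{33}, 547--567.

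Groeneboom, P. (1985). Estimating a monotone density. In \emph{Proceedings of
the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer}, Vol. II,
539--555. Wadsworth.

Groeneboom, P. (1989). Brownian motion with a parabolic drift and Airy
functions. \emph{Probab. Theory Related Fields}, \textbf{81}, 79--109.

Han, Q. and Kato, K. (2022). Berry--Esseen bounds for Chernoff-type
nonstandard asymptotics in isotonic regression. \emph{Ann. Appl. Probab.},
\textbf{32}, 1459--1498. arXiv:1910.09662.

Jordan, A.I., M\"uhlemann, A. and Ziegel, J.F. (2019). Optimal solutions to
the isotonic regression problem. arXiv:1904.04761.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. \emph{Ann. Statist.},
\textbf{18}, 191--219.

Leurgans, S. (1982). Asymptotic distributions of
slope-of-greatest-convex-minorant estimators. \emph{Ann. Statist.},
\textbf{10}, 287--296.

Prakasa Rao, B.L.S. (1969). Estimation of a unimodal density.
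\emph{Sankhy\=a A}, \textbf{31}, 23--36.

Robertson, T. and Waltman, P. (1968). On estimating monotone parameters.
\emph{Ann. Math. Statist.}, \textbf{39}, 1030--1039.

Wang, Y. and Huang, J. (2002). Limiting distribution for monotone median
regression. \emph{J. Statist. Plann. Inference}, \textbf{107}, 281--287.

Wright, F.T. (1981). The asymptotic behavior of monotone regression estimates.
\emph{Ann. Statist.}, \textbf{9}, 443--448.

\endgroup
\end{document}
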